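# HOW OFTEN DOES DATA-DRIVEN OPTIMAL ALLOCATION SELECT THE WRONG ALTERNATIVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking and selection (R&S) seeks the alternative with the largest mean. The Data-Driven Optimal Allocation (DDOA) strategy of Chen (2023) does so by balancing empirical large deviation rates. We determine the logarithm of its probability of incorrect selection at budget $n$, up to constant factors, for a fixed number $M\ge3$ of alternatives whose distinct means lie strictly between DDOA's two initial constants. For normal samples the probability is $\exp\{-\Theta((n^2\log^M n)^{2/(M+4)})\}$, so the power of $n$ itself decreases with the number of alternatives. We also give matching bounds for densities with Weibull-type tails of index $\beta>1$, for densities bounded above and below on a common compact support containing the initial constants, and for Bernoulli samples initialized with 0 and 1. In the unbounded cases, we identify the allocation conditional on an error.

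## 1 INTRODUCTION

In R&S, a sampling budget is divided among independent alternatives in order to find the best one. Suppose there are $M\ge 3$ alternatives, with unknown sampling distributions $F_x$ and means $\mu_1>\dots>\mu_M$. When the budget $n$ is spent, an alternative with the largest sample mean is selected. Let $\mathrm{PICS}_n$ be the probability that it is not alternative 1. Glynn and Juneja (2004) found the static allocation that maximizes the exponential decay rate of $\mathrm{PICS}_n$. The BOLD strategy of Chen and Ryzhov (2023) learns this allocation within a known parametric family. DDOA (Chen 2023; see also the journal version, Chen n.d.) replaces the parametric rate functions by empirical ones. Its stated guarantees concern the limiting allocation, and Chen (2023) leaves the decay of $\mathrm{PICS}_n$ to future work.

Earlier work on the gap between these two kinds of guarantee follows two routes. One studies particular algorithms. Wu and Zhou (2018) bound $\mathrm{PICS}_n$ below by a negative power of $n$ for the OCBA procedure with a fixed initial sample size. The other gives impossibility results. Li and Wan (2026) prove that $-\log\mathrm{PICS}_n=o(n)$ for every consistent strategy that learns the optimal allocation throughout the normal family with unknown variances, or throughout the Bernoulli family. These bounds are one-sided, and the general one gives no order of decay. Separately, Glynn and Juneja (2011, 2018) warn that estimated rate functions are unreliable on rare events.

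We ask what it costs to estimate the rate functions from the data, and in particular whether the errors made on different alternatives compound. To our knowledge this has not been studied. We obtain three results. First, when the initial constants bracket the means, we find the exact order of $-\log\mathrm{PICS}_n$ for a range of continuous distributions (Theorem 1). For normal samples it is $n^{4/(M+4)}$ times an explicit power of $\log n$.

Second, we show how the errors compound (Theorem 2). One very low observation flattens the empirical rate function of the current leader. DDOA responds by giving that leader polynomially more samples than its predecessor received. This can happen to the suboptimal alternatives one after another, and the factors multiply while the best alternative waits.

Third, for Bernoulli samples initialized with 0 and 1, the order is $n/\log n$ for every $M\ge3$ (Theorem 3).

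Our lower bounds borrow the device of stalling an alternative by making its samples nearly equal, which is used by Wu and Zhou (2018) and Li and Wan (2026). The succession of leaders and the matching upper bounds are the new parts.

Section 2 describes DDOA and proves some estimates for empirical rate functions. Section 3 states and proves the theorems. Section 4 illustrates them, and Section 5 concludes.

## 2 PRELIMINARIES

### 2.1 The DDOA Algorithm

We study Algorithm 1 of Chen (2023). It takes two constants $\rho<\nu$; put $D=\nu-\rho$. Alternative $x$ has a list of entries $W_{x,1}=\rho$, $W_{x,2}=\nu$, followed by independent samples $W_{x,3},W_{x,4},\dots$ from $F_x$. The first two entries of every list are visible at time $2M$, and choosing $x$ reveals its next entry. Let $N_x^t$ be the number visible at time $t$, so that $\sum_xN_x^t=t$. We usually omit $t$.

Write $\langle\cdot\rangle_x$ for the average over the visible entries of $x$, and let

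$$\theta_x=\langle W\rangle_x,\qquad \Psi_x(\gamma)=\log\langle e^{\gamma W}\rangle_x,\qquad I_x(u)=\sup_\gamma\{\gamma u-\Psi_x(\gamma)\}.$$

If the largest sample mean is attained only by $b$, we call $b$ the *leader* and $(b,x)$, $x\ne b$, a *pair*. Its index is

$$\Gamma_{b,x}=\min_u\{N_bI_b(u)+N_xI_x(u)\}.$$

The minimizer $u\in(\theta_x,\theta_b)$ is determined by tilts $\gamma_b<0<\gamma_x$ satisfying

$$\Psi_b'(\gamma_b)=\Psi_x'(\gamma_x)=u,\qquad N_b|\gamma_b|=N_x\gamma_x. \tag{1}$$

These equations have a unique solution, because both lists contain $\rho$ and $\nu$. Within a given pair we abbreviate $I_b=I_b(u)$ and $I_x=I_x(u)$. These are the point estimates (16)–(21) of Chen (2023).

**Algorithm 1 (DDOA).** At each time, use the first step that applies.

- **Step 1:** If several alternatives share the largest sample mean, choose one of them with the fewest visible entries.
- **Step 2:** If the sum of $I_b/I_x$ over all pairs $(b,x)$ exceeds 1, choose $b$.
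- **Step 3:** Choose an $x\ne b$ that minimizes $\Gamma_{b,x}$.

Remaining ties are broken by any fixed rule. Two consequences will be used repeatedly.

- **(P1)** When Step 3 is used, $I_b\le I_x$ in every pair.
- **(P2)** An alternative $y$ chosen in Step 2 or 3 forms a pair with some *partner* $x$ for which $I_x\le MI_y$. In Step 3 the partner is the leader.

### 2.2 Estimates for Empirical Rate Functions

For one list, define

$$V(\gamma)=\big\langle (W-\theta)^2\max\{1,e^{\gamma(W-\theta)}\}\big\rangle .$$

**Lemma 1** Consider a list with $k$ visible entries. Let $\gamma\neq0$, $u=\Psi'(\gamma)$, $I=I(u)$ and $d>0$.

(a) If a fraction at least $p>0$ of the entries satisfy $\operatorname{sgn}(\gamma)(W-u)\ge d$, then $|\gamma|\le d^{-1}\log(1/p)$ and $I\ge pd^2\gamma^2/2$.

(b) $I\le|\gamma||u-\theta|\le\gamma^2V(\gamma)$.

(c) If no interval of length $2d$ contains more than half of the entries, then $I\ge c\min\{d^2\gamma^2,1\}$ for an absolute constant $c>0$.

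(d) Suppose $\langle|W|^\alpha\rangle\le C_0$ with $\alpha>1$, that $\theta,u\in[\rho,\nu]$, and that $|u-\theta|\ge d$. Then $I\ge c\min\{|\gamma|,1\}$, where $c>0$ depends only on $\alpha,C_0,d,\rho,\nu$.

(e) $I(v)\le\log k$ for all $v\in[\rho,\nu]$.

*Proof.* By symmetry, take $\gamma>0$. Put $w_0=\Psi(\gamma)/\gamma\in[\theta,u]$ and $X=\gamma(W-w_0)$. Then $\langle e^X\rangle=1$ and

$$I=\gamma(u-w_0)=\langle\varphi(X)\rangle,\qquad \varphi(r)=re^r-e^r+1.$$

We have $\varphi(r)\ge r^2/2$ for $r\ge0$, and $\varphi(r)\ge c\min\{r^2,1\}$ for all $r$. This gives (c). It also gives (a), since the entries counted there have $X\ge\gamma d$.

Part (b) follows from $w_0\ge\theta$ and from $\Psi''(r)\le\langle(W-\theta)^2e^{r(W-\theta)}\rangle\le V(\gamma)$ for $0\le r\le\gamma$.

For (d), the moment bound provides a constant $R$ with $\langle(w_0-W)1\{w_0-W>R\}\rangle\le d/2$. Now $\gamma(w_0-\theta)=\langle e^X-1-X\rangle$. The integrand is at most $-X$ when $X<-\gamma R$, and at most $C(1+\gamma R)\varphi(X)$ otherwise. Therefore

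$$\gamma d\le\gamma(u-\theta)\le I+C(1+\gamma R)I+\gamma d/2,$$

which proves (d). Finally, (e) follows from $\Psi(r)\ge\max\{r\rho,r\nu\}-\log k$. ∎

## 3 MAIN RESULTS

### 3.1 Statements and Scales

**Assumption 1** The initial constants bracket the means: $\rho<\mu_M$ and $\mu_1<\nu$.

**Assumption 2** Every $F_x$ has a density $f_x$, and one of the following holds for some constant $C$.

- *Index $1<\beta<\infty$:* $C^{-1}e^{-C|w|^\beta}\le f_x(w)\le Ce^{-|w|^\beta/C}$ for all $x$ and all real $w$.
- *Index $\beta=\infty$:* there is a compact interval $S\supseteq[\rho,\nu]$ such that every $f_x$ vanishes outside $S$ and lies in $[C^{-1},C]$ on $S$.

Normal distributions with arbitrary positive variances have index 2. Section 4 shows that some restriction such as Assumption 1 is needed even for consistency.

**Theorem 1** Under Assumptions 1 and 2, DDOA satisfies $-\log\mathrm{PICS}_n=\Theta(s_n)$ as $n\to\infty$, where

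$$s_n=\begin{cases}(n^2\log^{M}n)^{\beta/(2\beta+M)}, &1<\beta\le2,\\[2pt] (n^2\log^{M+1}n)^{\beta/(3\beta+M-2)}, &2<\beta<\infty,\\[2pt] n^{2/3}\log n,&\beta=\infty.\end{cases}$$

**Theorem 2** Let Assumptions 1 and 2 hold with $\beta<\infty$, and put $\zeta=1/(2\beta+M+\max\{\beta-2,0\})$. There is a constant $C$ such that, for every $\varepsilon>0$, the following event has probability tending to 1 conditional on incorrect selection at time $n$. One alternative has at most $Cs_n$ entries, and for $j=1,\dots,M-1$, the $j$-th best of the others has between $n^{1-(j-1)\zeta-\varepsilon}$ and $n^{1-(j-1)\zeta+\varepsilon}$ entries.

**Theorem 3** Suppose $F_x$ is Bernoulli with mean $\mu_x\in(0,1)$ for every $x$, and $(\rho,\nu)=(0,1)$. Then DDOA satisfies $-\log\mathrm{PICS}_n=\Theta(n/\log n)$.

Assumptions 1 and 2 are in force through Section 3.4. Fix

$$\delta=\frac1{10M}\min\Big\{\mu_M-\rho,\ \nu-\mu_1,\ \min_{x<M}(\mu_x-\mu_{x+1})\Big\},\qquad \alpha=\frac{1+\min\{\beta,2\}}2 .$$

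Let $s=\lambda s_n$ for a constant $\lambda>0$, and let $\ell=\lceil s/\log s\rceil$. For $\beta<\infty$, put $K=s^{1/\beta}$ and $\kappa=(\log s)/K$. For $\beta=\infty$, put $K=\max\{1,\max_{w\in S}|w|\}$ and $\kappa=1$. Finally, let

$$B=\max\{s/\kappa,\ \ell^{3/2}\},\qquad T(s)=B\kappa^{-(M-2)/2}.$$

For large $s$, we have $B=s/\kappa$ if $\beta\le2$ and $B=\ell^{3/2}$ otherwise. Substitution gives constants $c,q>0$ such that

$$T(\lambda s_n)/n\to c\lambda^q. \tag{2}$$

The proof shows that $T(s)$ is the order of the longest delay that an event of probability $e^{-\Theta(s)}$ can cause.

From now on, $c$ and $C$ denote positive constants that may depend on the problem but not on $n$ or $\lambda$. All claims are for sufficiently large $n$, with a threshold that may depend on $\lambda$. In particular, $\log n\le C\log s$.

Suppose $x$ forms a pair with an alternative whose sample mean lies in $[\rho+\delta,\nu-\delta]$. Applying Lemma 1(a) to the entry $\rho$ or $\nu$ of $x$ gives

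$$|\gamma_x|\le\delta^{-1}\log N_x,\qquad I_x\ge\delta^2\gamma_x^2/(2N_x). \tag{3}$$

**Lemma 2** Suppose both members of a pair have entries in $[-K,K]$, satisfy $\langle|W|^\alpha\rangle\le C$, and have sample means in $[\rho,\nu]$ that differ by at least $\delta$. Then one member $y$ satisfies $I_y\ge c\min\{|\gamma_y|,1\}$ and $I_y\ge c\kappa$.

*Proof.* Take $y$ with $|u-\theta_y|\ge\delta/2$. Lemma 1(d) gives the first bound. By Lemma 1(b),

$$\delta/2\le C|\gamma_y|K^{2-\alpha}e^{2K|\gamma_y|}.$$

If $\beta=\infty$, this forces $|\gamma_y|\ge c$. If $\beta<\infty$ and $|\gamma_y|\le c\kappa$, the right side is at most $Cs^{2c}K^{1-\alpha}\log s$, which tends to zero for small $c$. In both cases $|\gamma_y|\ge c\kappa$, and the second bound follows. ∎

### 3.2 Upper Bound on the Probability of Incorrect Selection

We first isolate an event on which the lists are regular. Let $\eta=\min\{1/4,(1-1/\beta)/2\}$.

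**Lemma 3** There are a constant $p>0$ and an event $G$, with $P(G^c)\le e^{-cs}$, on which the first $k$ entries of every list $x$ have the following properties for all $k\le n$.

- **(G1)** They lie in $[-K,K]$.
- **(G2)** If $k\ge s$, then $|\theta_x-\mu_x|\le\delta$ and $\langle|W|^\alpha\rangle_x\le C$. Moreover, each of $(-\infty,\mu_M-2\delta]$ and $[\mu_1+2\delta,\infty)$ contains at least $pk$ of them.
- **(G3)** If $k\ge\ell$, then $|\theta_x|\le\log s$, and no interval of length $2s^{-1/5}$ contains more than half of them.
- **(G4)** If $k\ge B$, then $V_x(\gamma)\le C$ for $|\gamma|\le\eta\kappa$.

*Proof.* Since $\log n=o(s)$, it suffices to treat each $x$ and $k$ separately. The tail bound gives (G1). Chernoff's bound gives (G2), because $\alpha<\beta$.

The first part of (G3) fails with probability at most $C^ks^{-k}$. If the second part fails, some $\lceil k/2\rceil-2$ samples lie within $2s^{-1/5}$ of the first of them. This has probability at most $2^k(Cs^{-1/5})^{k/2-3}$. Both bounds are at most $e^{-cs}$ for $k\ge\ell$.

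Property (G4) is immediate for $\beta=\infty$. Otherwise, let $\beta'=\min\{\beta,2\}$, $R=K^{2-\beta'}s^\eta$, and

$$Y=(1+W^2)e^{\eta\kappa|W|}1\{|W|\le K\},\qquad W\sim F_x.$$

Then $Y\le R(1+|W|^{\beta'})$ and $Y\le(1+W^2)e^{|W|}$. For $\xi=c/R$ with $c$ small, it follows that

$$\mathbb E e^{\xi Y}\le1+\xi\,\mathbb E(Ye^{\xi Y})\le1+C\xi .$$

A sum of $k$ independent copies of $Y$ therefore exceeds $(C+1)k$ with probability at most $e^{-\xi k}$. The choice of $\eta$ ensures $\xi B\ge s$. Together with (G1) and (G2), this yields (G4). ∎

Call $x$ *mature* when $N_x\ge s$. For $\beta\le2$ only, call it *spiked* when it has a visible entry of at least $K/\log^3s$. Both properties persist once acquired.

**Lemma 4** On $G$, suppose a mature alternative $y$ is chosen before time $n$, while some alternative is still immature. Then at least one of the following holds.

(i) $N_y\le CB$.

(ii) There is a mature $x$ with $\mu_x<\mu_y$ and $N_y\le C\kappa^{-1/2}N_x$. If this $x$ is spiked, then also $N_y\le CN_x\log^3s$.

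(iii) $y$ is spiked and $N_y\le CB\log s$.

*Proof.* Assume $N_y\ge B$. Two mature alternatives cannot tie, so Step 1 is not used. Let $x$ be a partner of $y$. Then $I_x\le MI_y$, and $N_y=N_x|\gamma_x|/|\gamma_y|$ by (1).

*Case 1: $N_x<\ell$.* If $|\gamma_y|>\eta\kappa$, then (3) gives $N_y\le C\ell(\log s)/\kappa\le CB$. Otherwise $I_y\le C\gamma_y^2$ by (G4) and Lemma 1(b). Then (3) gives $\gamma_x^2/N_x\le C\gamma_y^2$, so $N_y\le C\ell^{3/2}$. Thus (i) holds.

*Case 2: $\ell\le N_x<s$.* By (3), $|\gamma_x|\le C\log s$. Lemma 1(c) and (G3) then give $I_x\ge cs^{-2/5}\gamma_x^2$. We also have

$$I_y\le C\gamma_y^2(\log s)/\kappa .$$

For $|\gamma_y|\le\eta\kappa$ this follows from (G4). For larger tilts it follows from $I_y\le|\gamma_y||\theta_x-\theta_y|$ and (G3). Hence $N_y\le Cs^{6/5}(\kappa^{-1}\log s)^{1/2}$. This is $o(B)$, because $B\ge(s/\kappa)^{1/2}\ell^{3/4}$. So this case cannot occur.

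In the remaining cases both members are mature. Lemma 2 and $I_x\le MI_y$ give $I_y\ge c\kappa$. By (G2) and Lemma 1(a), both tilts are bounded and $I_x\ge c\gamma_x^2$.

*Case 3: $x$ is mature and $y$ is the leader.* Here $\mu_x<\mu_y$. Since $I_y\le D|\gamma_y|$, we have $|\gamma_y|\ge c\kappa$ and $\gamma_x^2\le C|\gamma_y|$. Thus $N_y/N_x\le C|\gamma_y|^{-1/2}\le C\kappa^{-1/2}$. If $x$ is spiked, Lemma 1(a) applied to its largest entry gives $\gamma_x\le C\kappa\log^3s$. This proves (ii).

*Case 4: $x$ is mature and is the leader.* Let $z$ be immature. Step 3 and Lemma 1(e) give

$$c\kappa N_y\le\Gamma_{x,y}\le\Gamma_{x,z}\le N_zI_z(\theta_x)\le s\log s .$$

For $\beta>2$ this implies (i). For $\beta\le2$ it gives $N_y\le CB\log s$, and we must show that $y$ is spiked.

Since the tilts are bounded, Lemma 2 provides a member $w$ with $I_w\ge c|\gamma_w|$. Therefore

$$N_y\gamma_y=N_w|\gamma_w|\le C\Gamma_{x,y}\le Cs\log s,$$

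and so $\gamma_y\le C\kappa\log s$. If $y$ were not spiked, all its entries would satisfy $\gamma_y(W-\theta_y)\le1$. Lemma 1(b) and (G4) would give $I_y\le e\gamma_y^2V_y(0)\le C\kappa^2\log^2s=o(\kappa)$, a contradiction. Thus (iii) holds. ∎

*Proof of the upper bound in Theorem 1.* Work on $G$, and suppose some alternative is immature at time $n$. Let $y_1,\dots,y_m$, with $m\le M-1$, be the alternatives that are mature at time $n$, in increasing order of their true means. Let $n_j=N^n_{y_j}$.

Conclusion (ii) is unavailable to $y_1$. So at every time up to $n$, either $N_{y_1}\le CB$, or $y_1$ is already spiked and $N_{y_1}\le CB\log s$.

Apply Lemma 4 at the last choice of $y_2$; if $y_2$ was then immature, simply $n_2\le s+1$. A spiked alternative leads to a bound of at most $CB\log^4s$, and $\log^4s=o(\kappa^{-1/2})$ when $\beta\le2$. Hence $n_2\le CB\kappa^{-1/2}$ in all cases. Induction with Lemma 4 gives

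$$n_j\le CB\kappa^{-(j-1)/2},\qquad 2\le j\le m. \tag{4}$$

Also $n_1\le CB\kappa^{-1/2}$. Summing over all alternatives and using $M\ge3$, we obtain $n\le CT(s)$. By (2), this is false when $\lambda$ is small enough.

For such $\lambda$, all alternatives are mature at time $n$ on $G$, and (G2) makes the selection correct. Therefore $\mathrm{PICS}_n\le e^{-c\lambda s_n}$. ∎

### 3.3 Lower Bound on the Probability of Incorrect Selection

We construct an event on which alternative 1 can recover only after $M,M-1,\dots,2$ have led in turn. Define

$$a_x=\rho+3x\delta\ \ (x<M),\qquad a_M=\mu_M+8\delta,\qquad \bar a=a_{M-1}+2\delta,\qquad \ell_x=\Lambda^{M-x}\ell .$$

The integer constants $\Lambda$ and $k_0$ will be chosen below. Note that $\bar a+\delta<\min\{\mu_M-\delta,(\rho+\nu)/2\}$. We call the first $\ell_x$ entries of $x$ its *prefix*. Let $E$ be the event that every list $x$ satisfies the following conditions.

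- **(E1)** For $3\le k\le\ell_x$, $W_{x,k}\in[a_x-1/s,a_x]$. As an exception, when $\beta>2$, $x=M-1$ and $k>k_0$, the level $a_x$ is replaced by $\mu_M$.
- **(E2)** If $\beta<\infty$, then $W_{x,\ell_x+1}\in[-K,-K+1]$. We call this entry the *outlier*.
- **(E3)** The subsequent entries $Z_1,Z_2,\dots$ satisfy, for all $m\le n$,
$$\Big|\sum_{i\le m}(Z_i-\mu_x)\Big|\le(m+\ell)^{3/5},\qquad\sum_{i\le m}e^{2|Z_i|}\le C(m+\ell).$$
 If $m\ge\ell$, at least $pm$ of $Z_1,\dots,Z_m$ are at most $\mu_M-2\delta$.

For suitable $C$ and $p$, condition (E3) has probability tending to 1, by the strong law and the law of the iterated logarithm. Each of the $O(\ell)$ restrictions in (E1) has probability at least $c/s$. Each outlier has probability at least $e^{-Cs}$. By independence,

$$P(E)\ge e^{-Cs}. \tag{5}$$

Work on $E$, at times up to $n$. All visible entries lie in $[-K,K]$, and $\langle|W|^\alpha\rangle_x\le C$ because $K^\alpha=o(\ell)$. Replacing the samples in the prefix by their levels, and all later entries by $\mu_x$, changes $\theta_x$ by $o(1)$, uniformly in time. Consequently, at all times,

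$$\theta_x\in[\rho+\delta,\nu-\delta]\ \text{ for all }x,\qquad \theta_z\ge a_h+2\delta\ \text{ whenever }z>h. \tag{6}$$

If all visible entries of $h$ lie in $[\rho,\nu]$ and have empirical variance $v_h$, Lemma 1(b) gives

$$I_h\le|\gamma_h||u-\theta_h|\le v_h\gamma_h^2e^{D|\gamma_h|}. \tag{7}$$

Within a prefix that has so far used one level, $v_h\le(2D^2+1)/N_h$.

**Lemma 5** There are constants $c_*\in(0,1)$ and $k_*\ge(2D^2+1)^2$, independent of $k_0$ and $\Lambda$, with the following property on $E$. Suppose $h$ is chosen with $N_h\ge k_*$ and $v_h\le N_h^{-1/2}$, and its visible entries other than $\nu$ lie in $[\rho,a]$ for some $a\le\mu_M$. Then every $z$ with $\theta_z\ge a+2\delta$ has $N_z\ge c_*N_h$.

*Proof.* Let $z$ be such an alternative. For large $k_*$ we have $\theta_h\le a+\delta$, so $h$ is chosen in Step 3. Let $b$ be the leader, and let $u$ be the minimizer for the pair $(b,h)$.

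Suppose first that $z\ne b$. If $u\le\theta_z$, then $\Gamma_{b,h}>N_bI_b(\theta_z)\ge\Gamma_{b,z}$, contrary to Step 3. Hence $u>a+2\delta$. The tilt $\gamma=D^{-1}\log N_h$ satisfies $\Psi_h(\gamma)\le\gamma a+\log2$. So $I_h(u)\ge(\delta/D)\log N_h$ for large $k_*$. By Lemma 1(e),

$$(\delta/D)N_h\log N_h\le\Gamma_{b,h}\le\Gamma_{b,z}\le N_z\log N_z ,$$

which gives $N_z\ge(\delta/D)N_h$.

Now suppose $z=b$. If $u-\theta_h\ge\delta/2$, then (7) gives $\gamma_h\ge c\log N_h$. Otherwise $\theta_b-u\ge\delta/2$, and (P1) with Lemma 1(d) gives $I_h\ge c\min\{|\gamma_b|,1\}$. By (7), this yields $\gamma_h\ge c\log N_h$ when $|\gamma_b|\ge1$, and $\gamma_h\ge c|\gamma_b|$ when $|\gamma_b|<1$.

If $\gamma_h\ge c|\gamma_b|$, then (1) gives $N_b\ge cN_h$. If $\gamma_h\ge c\log N_h$, then (1) and (3) give $N_b\log N_b\ge cN_h\log N_h$, with the same conclusion. ∎

*Proof of the lower bound in Theorem 1.* Fix integers $k_0\ge\max\{k_*,2D/(c_*\delta)\}$ and $\Lambda\ge4D/(c_*\delta)$.

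*Part 1: the initial period.* Let $\sigma$ be the time when $M-1$ is chosen with $N_{M-1}=k_0$. Until then, Lemma 5 with $z=M-1$, together with (6), keeps every $N_h$, $h<M$, at most $k_1=\lceil k_0/c_*\rceil+1$.

Suppose $M$ is chosen during this period with $k_1<N_M\le\ell$. This cannot be in Step 1, so $M$ has a partner $x$. Its entries lie in $[\rho,\nu]$, so $\Psi_M''\le D^2$ and $I_M\le D^2\gamma_M^2$. Now (P2), (3) and (1) give $N_M\le Ck_1^{3/2}$. Thus all counts stay bounded until $\sigma$, so $\sigma$ is bounded by a constant.

At time $\sigma$, Lemma 5 shows that every $z$ with $\theta_z\ge\bar a$ has $N_z\ge2D/\delta$. This applies to $z=M$. For $z<M-1$, such a count would imply $\theta_z\le a_z+\delta<\bar a$. Further prefix entries of $z<M-1$ are below $\bar a$. Therefore, from time $\sigma$ on,

$$N_M\ge2D/\delta,\qquad \theta_z<\bar a\ \text{ for every }z<M-1\text{ with }N_z\le\ell_z. \tag{8}$$

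*Part 2: the order of the leaders.* For $h<M$, let $\tau_h$ be the time when $h$ is chosen with $N_h=\ell_h$. Suppose, for a contradiction, that $\tau_1<n$.

Let $h\le M-2$, or let $h=M-1$ and $\beta\le2$. If $\tau_h<n$, Lemma 5 and (6) show that at time $\tau_h$ every $z>h$ has $N_z\ge(4D/\delta)\ell_z$. In particular, $z$ has left its prefix and $|\theta_z-\mu_z|\le\delta$. Starting from $h=1$, we deduce

$$\sigma<\tau_{M-1}<\dots<\tau_1<n.$$

For the values of $h$ just considered, the alternatives $z\le h$ are still in their prefixes at time $\tau_h$, and their sample means are below $\bar a$. So the leader is $h+1$, Step 3 is used, and (P1) applies.

*Part 3: $N_M\ge cB$ at time $\tau_{M-1}$.* Put $h=M-1$, and suppose first that $\beta\le2$. In the pair $(M,h)$, Lemma 2, (P1) and (7) give

$$c\kappa\le I_h\le C\gamma_h^2e^{D\gamma_h}/\ell .$$

Since $\kappa\ell\ge s^{1-1/\beta}$, we get $\gamma_h\ge c\log s$. Lemma 1(a), applied to the outlier of $M$, gives $|\gamma_M|\le C\kappa$. By (1), $N_M\ge cs/\kappa=cB$.

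Suppose next that $2<\beta\le\infty$. Now $\theta_h=\mu_M+O(1/\ell)$ and $v_h=O(1/\ell)$. If $N_M\le2\ell+1$, then (E1)–(E3) and (8) give

$$\theta_M\ge\mu_M+4\delta-2D/N_M-o(1)\ge\mu_M+2\delta .$$

Lemma 5 with $a=\mu_M$ would then give $N_M\ge c_*\Lambda\ell\ge4\ell$, which is impossible. So $N_M>2\ell+1$.

We may assume $N_M\le\ell^{3/2}$, since otherwise there is nothing to prove. Then

$$N_M(\theta_M-\theta_h)=8\delta\ell+O(K+\ell^{9/10})=(8\delta+o(1))\ell .$$

Together with (8), this shows that $M$ is the leader, so (P1) applies. By (E3) and Lemma 1(a),(b),

$$c\gamma_M^2\le I_M\le C|\gamma_M|\ell/N_M .$$

Hence $\gamma_h=N_M|\gamma_M|/N_h\le C$. Now (P1) and (7) give $c\gamma_M^2\le I_h\le C\gamma_h^2/\ell$. By (1), $N_M\ge c\ell^{3/2}=cB$.

*Part 4: each new leader multiplies the delay.* We show by downward induction on $h$ that

$$N_{h+1}\ge cB\kappa^{-(M-1-h)/2}\quad\text{at time }\tau_h. \tag{9}$$

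Part 3 is the case $h=M-1$. For $h\le M-2$, consider the pair $(b,x)=(h+1,h+2)$ at time $\tau_h$. Lemma 2 and (P1) give $I_x\ge c\kappa$.

By induction, $N_x\ge cB\ge cK^2$. The outlier of $x$, if there is one, lies below $\theta_x$. So (E3) gives $V_x(\gamma)\le C+CK^2/N_x\le C$ for $0<\gamma\le1$. Lemma 1(b) then yields $\gamma_x\ge c\kappa^{1/2}$.

On the other hand, $|\gamma_b|\le C\kappa$ by Lemma 1(a). For $\beta<\infty$ we apply it to the outlier of $b$. For $\beta=\infty$ we use the last condition in (E3) and $u>\mu_M-\delta$. By (1), $N_b\ge c\kappa^{-1/2}N_x$, which proves (9).

Taking $h=1$ gives $n>\tau_1\ge cT(s)$. By (2), this is false when $\lambda$ is large enough. For such $\lambda$ we therefore have $N_1^n\le\ell_1$ on $E$. Then (8) and (6) give $\theta_1<\bar a\le\theta_M$ at time $n$, so the selection is incorrect. By (5), $\mathrm{PICS}_n\ge e^{-C\lambda s_n}$. ∎

### 3.4 The Allocation Conditional on an Error

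*Proof of Theorem 2.* By Lemma 3 and Theorem 1, we can fix $\lambda$ so large that $P(G^c)=o(\mathrm{PICS}_n)$. In this proof, constants may depend on this $\lambda$, so $T(s)=\Theta(n)$. It suffices to consider an incorrect selection on $G$. Some alternative is then immature, and we use the counts $n_1,\dots,n_m$ of Section 3.2.

Since $\kappa^{1/2}=n^{-\zeta+o(1)}$, the bounds (4) and $n_1\le CB\log s$ give $n_j=o(n)$ for $j\le M-2$. Hence $m=M-1$ and $n_{M-1}=n-o(n)$. For $j\ge2$, Lemma 4 gives

$$n_j\le C\max\Big\{B\log s,\ \kappa^{-1/2}\max_{i<j}n_i\Big\}.$$

If $n_j\ge cB\kappa^{-(j-1)/2}$, it follows that $\max_{i<j}n_i\ge cB\kappa^{-(j-2)/2}$. By the upper bounds, only $i=j-1$ can attain this order. Downward induction therefore gives $n_j=n^{1-(M-1-j)\zeta+o(1)}$ for every $j$, which is the claim. ∎

### 3.5 Bernoulli Sampling Distributions

*Proof of Theorem 3.* Define $\delta$ as before, and put $s=\lambda n/\log n$, $K=\kappa=1$ and $\alpha=3/2$. Properties (G1) and (G2) hold outside an event of probability $e^{-cs}$. Assume them, and suppose a mature $y$ is chosen while some alternative is immature. If its partner $x$ is mature, the first estimates in Cases 3 and 4 of Lemma 4 apply. They give either $N_y\le CN_x$ with $\mu_x<\mu_y$, or $N_y\le Cs\log s$.

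If $x$ is immature, we claim that $|\gamma_y|\ge c\min\{|\gamma_x|,1\}$. Since $\Psi_y''\le1/4$, this is clear when $|u-\theta_y|\ge\delta$. Otherwise $u\in[\delta,1-\delta]$. As $\gamma_x=\operatorname{logit}u-\operatorname{logit}\theta_x$, we have $|u-\theta_x|\ge c\min\{|\gamma_x|,1\}$. Pinsker's inequality gives $2(u-\theta_x)^2\le I_x\le MI_y\le M\gamma_y^2$, proving the claim. With (1) and (3), it yields $N_y\le Cs\log s$.

Induction over the mature alternatives now shows that $n\le Cs\log s$ if any alternative is immature at time $n$. This is false for small $\lambda$. So, outside an event of probability $e^{-cs}$, all alternatives are mature and the selection is correct.

For the lower bound, let $A$ be the event that all running means of lists $2,\dots,M$ stay in $[q,1-q]$. These means lie in $(0,1)$ and converge to points of $(0,1)$. We can therefore fix $q\in(0,1/2)$ with $P(A)\ge1/2$. Let $L=\lceil\lambda n/\log n\rceil$, and let $E'$ be the event $W_{1,3}=\dots=W_{1,L}=0$.

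On $A\cap E'$, suppose alternative 1 is chosen with $N_1=L$ before time $n$. Since $\theta_1=1/L<q$, this happens in Step 3. Let $b$ be the leader and take $z\notin\{1,b\}$. As in Lemma 5, the pair $(b,1)$ has $u>\theta_z\ge q$. Thus

$$L(q\log L-\log2)\le\Gamma_{b,1}\le\Gamma_{b,z}\le N_zI_z(\theta_b)\le n\log(1/q),$$

which is false for large $\lambda$. Hence $\theta_1=1/N_1^n$ at time $n$, and the selection is incorrect unless $N_1^n\le k:=\lceil1/q\rceil$.

The event $\{N_1^n\le k\}$ does not depend on the entries of list 1 after the $k$-th. By the first half of the proof,

$$P(N_1^n\le k\mid E')\le(1-\mu_1)^{-k}P(N_1^n\le k)\to0.$$

Since $A$ and $E'$ are independent, $\mathrm{PICS}_n\ge(1-\mu_1)^L/4$ for large $n$. ∎

## 4 ILLUSTRATION

The experiments of Chen (2023) use five normal alternatives and five Bernoulli alternatives. With initial constants as in our theorems, the orders of $-\log\mathrm{PICS}_n$ in these two examples are

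$$n^{4/9}(\log n)^{10/9}\qquad\text{and}\qquad n/\log n .$$

In the normal example, a typical failure leaves one alternative with $O(n^{4/9}(\log n)^{10/9})$ samples. From best to worst, the other four receive $n$, $n^{8/9}$, $n^{7/9}$ and $n^{6/9}$ samples, up to factors $n^{o(1)}$. The power $4/9$ becomes $2/7$ with ten normal alternatives and $1/26$ with a hundred.

Equal allocation has exponentially small error in all these cases, so it eventually outperforms DDOA. Our results are asymptotic, however, and do not contradict the advantage that Chen (2023) observes for DDOA at a budget of 5000.

Assumption 1 cannot simply be dropped. Let $y$ be the first alternative chosen. It is determined by the tie-breaking rule, so it may be suboptimal. Take $r>0$ with $e^{rD}\le1.05$. By the maximal inequality for averages of nonnegative i.i.d. variables, all running averages of $e^{-r(W-\nu)}$ over the samples of $y$ are at most $0.05$, with probability at least $1-20\,\mathbb Ee^{-r(W_{y,3}-\nu)}$. This probability tends to 1 when all the distributions are shifted upward.

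On that event, $\langle e^{-r(W-\nu)}\rangle_y\le0.7$ whenever $N_y\ge3$. So $\theta_y>\nu$, and $I_y(u)\ge\log(1/0.7)>\frac12\log2$ for $u\le\nu$. Every unsampled $x$ has $u\le\nu$ and $I_x\le\log2$. Since $M\ge3$, Step 2 chooses $y$ forever. The consistency statement in Theorem 1 of Chen (2023) therefore needs some condition on $(\rho,\nu)$. Under our assumptions, the upper bounds and the Borel–Cantelli lemma show that DDOA almost surely selects correctly for all large $n$.

## 5 CONCLUSION

We have determined the order of $-\log\mathrm{PICS}_n$ for DDOA under Assumptions 1 and 2, and for Bernoulli samples initialized with 0 and 1. For the unbounded distributions considered, errors in the empirical rate functions compound across alternatives, and every additional alternative lowers the power of the budget. For the bounded ones, the order does not depend on the number of alternatives.

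Several questions remain. We have not shown that $-s_n^{-1}\log\mathrm{PICS}_n$ converges, and our arguments do not cover exponential tails or a number of alternatives that grows with $n$. It would also be useful to know whether a change to Step 2 alone, which is where the compounding occurs, can remove the dependence on $M$ without adding a tuning parameter.
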